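# A SHORT PROOF THAT SYMMETRIC MIXING ALGORITHMS WITH POSITIVE TRANSITION DENSITIES ARE ASYMPTOTICALLY UNIFORM

Claude

*Autonomous unpublished manuscript*

We give a short proof of Smith's theorem that a Markov chain with a symmetric, strictly positive transition density on a bounded region approaches the uniform distribution from every starting point. The proof subtracts a constant from the density and integrates. It needs no uniform lower bound on the density, uses only elementary integration theory, and gives an explicit total variation estimate. Smith's ergodic theorem, and his rate for the Random Directions Algorithm on bounded open regions, are also derived.

**Key Words:** Monte Carlo, hit-and-run, Markov chain convergence, uniform distribution.

## 1. INTRODUCTION

The problem is the following. A point moves through a bounded region $S$ by repeatedly choosing a random line through its position and jumping to a random point of $S$ on that line. Why should its distribution become uniform, wherever it began? Smith [11, Theorem 2] proved that it does whenever the jump has a symmetric and strictly positive density. This is the central result of his paper, and the reason such algorithms can be used for sampling.

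If the density is at least some $\delta>0$, the classical argument of Markov and Doeblin shows that each step multiplies the error by at most $1-\delta$. Mere positivity supplies no such $\delta$, and this is the difficulty in the theorem. We run the classical argument anyway, with an arbitrary $\delta$, and average the error over starting points. The pairs at which the density falls below $\delta$ then cost at most twice their measure in total, however many steps are taken. That measure tends to zero with $\delta$.

Theorem 1 below is Smith's main theorem, with convergence in total variation. Theorems 2 and 3 recover his Theorems 1 and 3. The limit theorems are known, and the contribution is the proof of Theorem 1.

## 2. BACKGROUND

Earlier proofs proceed through general chain theory, through operator theory, or by a direct extension of Doeblin's argument. We take these in order.

Smith checks that the chain is indecomposable and nonperiodic and then quotes a theorem of Doob [4], which carries the burden of the proof. Proofs of such general theorems usually construct small sets and establish recurrence; see Diaconis and Freedman [3]. Asmussen and Glynn [2] obtain the recurrence quickly from the ergodic theorem. Kulik and Scheutzow [9] prove Doob's theorem by coupling.

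On the operator side, Gerlach and Glück [8] give a very short convergence proof for positive semigroups containing an integral operator. It rests on the Jacobs–de Leeuw–Glicksberg decomposition and a compactness property of such operators.

The closest work, and the most elementary earlier proof we know, is that of Forré [6, Section 1.3 and Theorem 68]. It treats more general chains, but even for a positive density it has three stages.

1. Any two laws with densities bounded by $M$ are shown to acquire a common minorant, of mass depending on $M$.
2. The distance between two evolving laws is supposed to have a positive limit. The positive and negative parts of their difference are renormalized and the first stage is applied to them, which gives a contradiction.
3. A truncation removes the bound on the initial density.

Like Forré, we use the preservation of boundedness and finish with a truncation. His first two stages are replaced by the single inequality (3) below. No common minorant is constructed, nothing is decomposed or renormalized, and there is no argument by contradiction. As a result the proof gives an explicit bound, which his method does not.

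Two further ideas are borrowed. Subtracting a constant from the density is the Markov–Doeblin device (see Doob [5, p. 197]). Iterating a contraction with a small error controlled by the supremum norm is the principle behind weak Poincaré inequalities (Röckner and Wang [10], Andrieu, Lee, Power and Wang [1]). Inequality (3) is an $L^1$ estimate of that type, read off directly from the density. No result of these papers is used below.

## 3. ASYMPTOTIC PROPERTIES OF SYMMETRIC MIXING ALGORITHMS

Let $V$ denote $k$-dimensional content on $S\subset\mathbb R^n$ (counting measure if $k=0$), with $0<V(S)<\infty$. Let $\lambda=V/V(S)$ be the uniform distribution. From its current point, a *mixing algorithm* draws a direction uniformly from a prescribed set. It then draws the next point uniformly from the part of $S$ on the resulting line. The points $X_0,X_1,\ldots$ form a homogeneous Markov chain. Write
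$$P^m(A|x)=\Pr(X_m\in A\mid X_0=x),\qquad P=P^1 .$$
All sets are measurable, $\chi_A$ is the indicator of $A$, and unmarked integrals are over $S$.

**Assumption:**

(a) There is a jointly measurable $f\ge0$ with $P(A|x)=\int_A f(y|x)\,\lambda(dy)$ for all $x$ and $A$.

(b) $f(y|x)>0$ for $(\lambda\times\lambda)$-almost all $(x,y)$.

(c) $\int f(y|x)\,\lambda(dx)=1$ for $\lambda$-almost all $y$.

Smith's hypotheses imply these. He assumes (a), up to the normalizing factor $V(S)$, and positivity everywhere. His symmetry condition $f(y|x)=f(x|y)$ gives (c), since $\int f(x|y)\,\lambda(dx)=P(S|y)=1$. Nothing else about the algorithm or the region is used in this section, so $(S,\lambda)$ may be any probability space.

Put
$$\varepsilon(\delta)=(\lambda\times\lambda)\{(x,y):f(y|x)<\delta\}.$$
By (b), $\varepsilon(\delta)\to0$ as $\delta\downarrow0$.

**Lemma 1:** Under Assumption (a), (c), $\lambda$ is stationary, and for all $A$, $m\ge0$ and $0<\delta\le1$,
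$$\int|P^m(A|x)-\lambda(A)|\,\lambda(dx)\le(1-\delta)^m+2\varepsilon(\delta).\tag{1}$$

**Proof:** Integrating (a) over $x$ and using (c) gives $\int P(A|x)\,\lambda(dx)=\lambda(A)$, which is stationarity. Set
$$u_m(x)=P^m(A|x)-\lambda(A),\qquad a_m=\int|u_m|\,d\lambda .$$
Then $|u_m|\le1$, and $\int u_m\,d\lambda=0$ by stationarity. Conditioning on the first step, we get
$$u_{m+1}(x)=\int f(y|x)\,u_m(y)\,\lambda(dy)=\int\big(f(y|x)-\delta\big)\,u_m(y)\,\lambda(dy).\tag{2}$$
Take absolute values and integrate over $x$. Since $|f-\delta|\le(f-\delta)+2\delta\chi_{\{f<\delta\}}$ and $|u_m|\le1$, Fubini's theorem and (c) give
$$
\begin{aligned}
a_{m+1}&\le\iint\big(f(y|x)-\delta\big)\,|u_m(y)|\,\lambda(dx)\,\lambda(dy)+2\delta\,\varepsilon(\delta)\\
&=(1-\delta)\,a_m+2\delta\,\varepsilon(\delta).
\end{aligned}\tag{3}
$$
Thus $a_{m+1}-2\varepsilon(\delta)\le(1-\delta)\big(a_m-2\varepsilon(\delta)\big)$. As $a_0\le1$, (1) follows. ■

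Lemma 1 controls the error from an average starting point. One more step of the chain controls it from every starting point.

**Theorem 1:** Under Assumption (a), (b), (c), for every $x\in S$,
$$\lim_{m\to\infty}\ \sup_A|P^m(A|x)-\lambda(A)|=0 .$$
More precisely, for all $m\ge0$, $0<\delta\le1$ and $K>0$,
$$\sup_A|P^{m+1}(A|x)-\lambda(A)|\le K\big[(1-\delta)^m+2\varepsilon(\delta)\big]+\int\big(f(y|x)-K\big)^+\lambda(dy).\tag{4}$$

**Proof:** Insert $f\le K+(f-K)^+$ in the first equality of (2). This gives
$$|u_{m+1}(x)|\le Ka_m+\int\big(f(y|x)-K\big)^+\lambda(dy),$$
and (1) yields (4). Now let $m\to\infty$, then $\delta\downarrow0$, then $K\to\infty$. The last integral tends to zero because $f(\cdot|x)$ is integrable. ■

This completes the proof of the main theorem. The three terms in (4) are Doeblin's geometric decay, a charge for pairs where the density is small, and a charge for concentration of the first step. The factor $\delta$ in the last term of (3) is the essential point. The loss per step is of the same order as the contraction per step, so the accumulated loss stays below $2\varepsilon(\delta)$.

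We turn to the frequencies observed along one run. The next result follows from Theorem 1 and Birkhoff's ergodic theorem. To avoid quoting the latter, we include the few lines needed, which adapt Garsia's proof of the maximal ergodic theorem [7].

**Theorem 2:** Under Assumption (a), (b), (c), $\lambda$ is the only stationary distribution and the stationary chain is ergodic. For every initial distribution and every $A$,
$$\lim_{m\to\infty}\frac1m\sum_{i=0}^{m-1}\chi_A(X_i)=\lambda(A)\quad\text{almost surely.}$$

**Proof:** If $\mu$ is stationary, then $\mu(A)=\int P^m(A|x)\,\mu(dx)\to\lambda(A)$ by bounded convergence, so $\mu=\lambda$.

Let $B$ be a shift-invariant event and put $\varphi(x)=\Pr(B\mid X_0=x)$. The Markov property gives $\Pr(B\mid X_0,\ldots,X_m)=\varphi(X_m)$. Hence $\varphi(x)=\int\varphi(y)\,P^m(dy|x)$ for all $m$, and by Theorem 1, $\varphi$ is a constant $c$. So under any initial distribution $B$ has probability $c$ and is independent of $(X_0,\ldots,X_m)$ for every $m$. It is therefore independent of itself, and $c\in\{0,1\}$. This proves ergodicity.

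Fix $\eta>0$, put $g=\chi_A-\lambda(A)-\eta$, and let
$$M_m=\max_{0\le j\le m}\sum_{i<j}g(X_i).$$
Let $M_m'$ be the same maximum formed from $X_1,X_2,\ldots$. The event $B=\{M_m\to\infty\}$ is shift-invariant, and
$$M_{m+1}-M_m'=\max\{g(X_0),-M_m'\}.$$
Start the chain from $\lambda$. The left side has expectation $EM_{m+1}-EM_m\ge0$. The right side is uniformly bounded and tends to $g(X_0)$ on $B$. If $B$ had probability one, we would obtain $0\le Eg(X_0)=-\eta$. Hence $B$ has probability zero, and this holds under every initial distribution by the preceding paragraph.

The partial sums of $g(X_i)$ are thus almost surely bounded above, so the upper limit of the frequencies is at most $\lambda(A)+\eta$. Let $\eta\downarrow0$ along a sequence, and apply the same conclusion to $S\setminus A$. ■

## 4. THE RATE FOR THE RANDOM DIRECTIONS ALGORITHM

The Random Directions Algorithm, now called hit-and-run, draws its direction uniformly from the unit sphere. On a bounded open region its density is bounded below, and (2) reduces to the classical argument. The constant in the following bound is Smith's.

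**Theorem 3:** Let $S\subset\mathbb R^n$ be nonempty, bounded and open. Let $\gamma$ be the volume of $S$ divided by that of the smallest ball containing it. The Random Directions Algorithm satisfies Assumption (a), (b), (c), and for all $x\in S$, all $A$ and all $m\ge1$,
$$|P^m(A|x)-\lambda(A)|\le\Big(1-\frac{\gamma}{n2^{n-1}}\Big)^m .$$

**Proof:** Let $R$ be the radius of that ball and $\omega_n$ the volume of the unit ball. For $x\ne y$ in $S$, let $\ell(x,y)$ be the total length of the part of $S$ on the line through $x$ and $y$. It is symmetric, jointly measurable by Tonelli's theorem, and positive because $S$ is open.

The unit sphere has area $n\omega_n$, and two directions produce each line. Polar coordinates about $x$ therefore give (a) with
$$f(y|x)=\frac{2V(S)}{n\omega_n\,\|x-y\|^{n-1}\,\ell(x,y)}\qquad(y\ne x).$$
Set $f(x|x)=1$. This density is positive and symmetric, so (b) and (c) hold. Both $\|x-y\|$ and $\ell(x,y)$ are at most $2R$, so
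$$f\ge\frac{2V(S)}{n\omega_n(2R)^n}=\frac{\gamma}{n2^{n-1}} .$$
Take this number as $\delta$ in (2). Then $f-\delta$ is nonnegative and has integral $1-\delta$ in $y$. Hence $\sup|u_{m+1}|\le(1-\delta)\sup|u_m|$, and $\sup|u_0|\le1$. ■

Smith states the bound with exponent $m-1$ and strict inequality. That form follows whenever $\delta<1$. The only other case is $n=1$, $\gamma=1$, where one step gives exact uniformity and his inequality must be read as non-strict.

For example, a planar disk has $\gamma=1$ and $\delta=1/4$. After 17 steps from any starting point, every set has probability within $(3/4)^{17}<0.008$ of its uniform probability.
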